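# A CUBE-ROOT BARRIER FOR RANDOM EFFECTS SELECTION VIA VARIANCE-PENALIZED PROFILE LOG-LIKELIHOOD UNDER GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random effect leaves a linear mixed model exactly when its variance is zero. Many selection procedures therefore penalize the variances and leave the correlations free. We study the limits of this strategy for the restricted profile log-likelihood with an unstructured positive semidefinite covariance matrix.

We first consider the adaptive LASSO, on any fixed design that satisfies an identifiability condition. With probability one, every nonzero local maximizer keeps at least half of the candidate effects, for all finite weights and tuning parameters. This disproves the sparsity statement in Theorem 2 of Pan (2016).

Our main result shows that changing the shape of the penalty cannot make the strategy efficient. Take a Gaussian model with $n$ clusters of fixed size at least three and a standard Gaussian random effects design. Let the number of candidates lie between $n^{1/3}$ and a power of $n$, and let there be one true effect, of relative variance $a$. If $a=o(n^{-1/3})$, then with probability tending to one every global maximizer over a large bounded parameter set selects either no effect or at least order $n^{1/3}/\log n$ effects. This holds simultaneously for all nondecreasing penalties applied equally to each variance, so no tuning rule helps.

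The exponent is exact. One such penalty is consistent when $a$ is a large multiple of $n^{-1/3}\sqrt{\log n}$. A penalty that also counts the covariances is consistent at the optimal order $\sqrt{\log n/n}$. The finite-sample theorems allow growing clusters and a number of fixed effects up to a small multiple of $n$.

## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

Linear mixed models describe clustered data through fixed effects, which determine the mean, and random effects, which determine the dependence within a cluster. The random effects are the harder part to choose, because $q$ candidates bring $q(q+1)/2$ parameters tied together by a semidefinite constraint.

Pan (2016) proposed a two-stage procedure for this problem. Its first stage eliminates the fixed effects and the error variance from the likelihood, and then applies an adaptive LASSO penalty to the diagonal of the covariance matrix $D$. A zero on the diagonal forces a zero row and column, so $q$ penalty terms appear to be enough. Several other procedures rest on the same reasoning, with other penalty shapes.

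Two questions arise. Does the maximizer really contain zeros? If the penalty may be chosen as well as possible, how small a variance can be selected? In both answers the unpenalized correlations are decisive.

### 1.2 Objectives

Our first objective is to settle the question of exact zeros. Theorem 1 treats variance penalties that are $o(\sqrt t)$ at the origin, and all penalties on the eigenvalues. Under an identifiability condition, they almost surely never give a nonempty model with fewer than $q/2$ effects.

Our second and main objective is a lower bound for variance penalties of every shape. Consider $n$ clusters of size $m$, where $2\le m\le n$, with a standard Gaussian random effects design and at most $n/256$ fixed effects. Put

$$a_*=\sqrt{k/(nm^2)},\qquad k=\lfloor\min\{q,(nm^2)^{1/3}\}\rfloor .$$

Suppose $k$ is large and the total true variance is small compared with $a_*$. Theorem 2 shows that the global solution path of every unweighted nondecreasing variance penalty then jumps, with high probability, from the empty model to at least order $k/\log(nq)$ effects. It also covers data-dependent weights, at a cost determined by their largest ratio.

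Our third objective is to show that this barrier is sharp and is caused by the form of the penalty. In the same setting, with at most $s$ true effects and $m\ge 2s+1$, Theorem 3 attains $a_*$ up to a factor $\sqrt{\log(nq)}$, provided $n$ is large compared with $k\log(nq)$. It also shows that a penalty quadratic in the number of effects removes the factor $\sqrt k$.

### 1.3 Outline

Chapter 2 fixes the notation and reviews earlier work. Chapters 3, 4 and 5 treat the three objectives in turn. Chapter 6 discusses the scope of the results.

## CHAPTER 2 RANDOM EFFECTS SELECTION IN LINEAR MIXED MODELS

### 2.1 Model Setting and Notations

The model is

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $Z_i$ is $n_i\times q$, and the vectors $b_i\sim N(0,\sigma^2D_0)$ and $\epsilon_i\sim N(0,\sigma^2I)$ are independent. Let $N=\sum n_i$. The stacked matrix $X$ has full column rank $p$, and $\nu=N-p$.

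For $D\succeq0$ with diagonal $d_1,\dots,d_q$, the selected set is $S(D)=\{j:d_j>0\}$. A symmetric matrix is *supported on* $A$ if it vanishes outside $A\times A$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

With $V_i=I+Z_iDZ_i^T$, the restricted profile log-likelihood is

$$p_R(D)=-\tfrac12\log\Big|\sum_iX_i^TV_i^{-1}X_i\Big|-\tfrac12\sum_i\log|V_i|-\tfrac\nu2\log\min_\beta\sum_i(y_i-X_i\beta)^TV_i^{-1}(y_i-X_i\beta). \tag{2.2}$$

Let $K$ be an $N\times\nu$ matrix with orthonormal columns and $K^TX=0$. For symmetric $H$, define

$$B(H)=\operatorname{diag}(Z_1HZ_1^T,\dots,Z_nHZ_n^T),\qquad T(H)=K^TB(H)K,\qquad W(D)=I+T(D).$$

Then $w=K^Ty/\sigma$ has law $N(0,W(D_0))$. Put $u=w/\|w\|$. By the identities of Harville (1974), the minimum in (2.2) is $\sigma^2w^TW(D)^{-1}w$, and

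$$\ell(D):=p_R(D)-p_R(0)=\mathcal L(W(D)),\qquad \mathcal L(W)=-\tfrac12\log|W|-\tfrac\nu2\log(u^TW^{-1}u).$$

The function $\mathcal L$ is unchanged when $W$ is multiplied by a positive number. When $w\sim N(0,W)$, the density of $u$ with respect to the uniform law is $e^{\mathcal L(W)}$ (Tyler, 1987). Comparing the two terms of $\mathcal L$ separately gives

$$|\mathcal L(W)-\mathcal L(W')|\le\nu\|W-W'\|\qquad\text{for }W,W'\succeq I. \tag{2.3}$$

We study maximizers of $\ell(D)-\operatorname{Pen}(D)$. A *variance penalty* has the form

$$\operatorname{Pen}(D)=\sum_{j=1}^q\rho_j(d_j),\qquad \rho_j:[0,\infty)\to\mathbb R,\quad \rho_j(0)=0. \tag{2.4}$$

### 2.2 Selection by Penalized Variances

Pan (2016) took $\rho_j(t)=\lambda t/|\tilde d_j|$, where $\tilde d_j$ is a pilot estimate. Lin *et al.* (2013) also penalized the diagonal in a restricted likelihood, and Peng and Lu (2012) penalized standard deviations in a least squares criterion. Ibrahim *et al.* (2011) penalized the row norms of a Cholesky factor, which are again standard deviations. Other Cholesky-based methods, with asymptotic selection theory, are due to Bondell *et al.* (2010) and Li *et al.* (2018).

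More recently, Thompson *et al.* (2025) proved a Kullback–Leibler bound for an $\ell_0$ penalty when $D$ is diagonal. Chen *et al.* (2026) combined a diagonal penalty and the semidefinite constraint with a moment loss. Their selection theorem concerns a surrogate problem in which the constraint is dropped.

The closest result to Theorem 1 is due to Yoshida and Yoshida (2022). They showed, in an asymptotic example with two random effects, that the curved boundary of the cone can destroy the selection consistency of a bridge penalty on the diagonal. That mechanism is theirs. Theorem 1 turns it into an exact finite-sample statement, in any dimension and uniformly over data-dependent weights. We know of no earlier counterpart of Theorem 2, which rests on a different mechanism and also covers penalties that do produce zeros.

### 2.3 Related Techniques

Lower bounds for a whole class of separable penalties were obtained in sparse regression by Zhang *et al.* (2017). Jumps in the selected dimension appear in Birgé and Massart (2007). The signal scale $\sqrt{\log q/(nm^2)}$ appears for a moment statistic in Ramesh *et al.* (2021).

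Our proofs borrow three devices: correlation matrices built from noise, as in the analysis of semidefinite programs (Montanari and Sen, 2016); union bounds for likelihood ratios (Barron and Cover, 1991); and Gaussian rank reduction (Barvinok, 2002; So *et al.*, 2008).

We use standard net arguments and the following inequalities (Boucheron *et al.*, 2013; Vershynin, 2018). If $g$ is standard normal and $A$ is symmetric, then each of

$$|g^TAg-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x),\qquad \|Ag\|\le\|A\|_F+\|A\|\sqrt{2x} \tag{2.5}$$

fails with probability at most $2e^{-x}$. An $m\times k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+\sqrt{2x}$ with probability at most $e^{-x}$. Finally, for independent $d\times d$ matrices $0\preceq Q_i\preceq bI$ with $\|\sum\mathbb EQ_i\|\le\mu$, the matrix Chernoff bound (Tropp, 2012) gives

$$\mathbb P\Big(\Big\|\sum Q_i\Big\|\ge x\Big)\le d\,e^{(2\mu-x)/b}. \tag{2.6}$$

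## CHAPTER 3 EXACT ZEROS OF THE ADAPTIVE LASSO

### 3.1 Overdetermined Score Equations

In this chapter the design is fixed. We show that a sparse local maximizer must solve more equations than it has parameters.

**Condition I($s$).** Let $H$ be symmetric and supported on at most $2s+1$ indices, let $\gamma\in\mathbb R$, and suppose $(H,\gamma)\ne(0,0)$. Then $Z_iHZ_i^T+\gamma I\neq0$ for more than $2p+s(s+1)$ clusters.

In words, small submodels remain identifiable after a few clusters are deleted. Compression by $K$ lowers rank by at most $2p$, so the condition implies

$$\operatorname{rank}\{T(H)+\gamma I\}\ge s(s+1)+1. \tag{3.1}$$

If the entries of the $Z_i$ have a joint density, I($s$) holds almost surely once $n>2p+(s+1)(3s+1)$. Indeed, on a given index set the pairs $(H,\gamma)$ form a space of dimension at most $(2s+1)(s+1)+1$. Each further cluster almost surely lowers the dimension of the subspace on which the equations vanish, until it is zero. So a nonzero pair vanishes on at most $(2s+1)(s+1)$ clusters.

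**Lemma 1.** *Let $A_0(\theta),\dots,A_d(\theta)$ be symmetric $\nu\times\nu$ matrices that are $C^1$ on an open subset of $\mathbb R^d$. Suppose that at each $\theta$ every nontrivial linear combination has rank at least $2d+1$. Then the vectors $w$ for which some $\theta$ solves $w^TA_l(\theta)w=0$ for all $l$ form a Lebesgue null set.*

**Proof of Lemma 1:** Consider a solution $(\theta,w)$ at which the vectors $A_l(\theta)w$ are linearly independent. By the implicit function theorem, the nearby solutions form a $C^1$ manifold of dimension $d+\nu-(d+1)=\nu-1$.

At any other solution, $\sum_lc_lA_l(\theta)w=0$ for a unit vector $c\in\mathbb R^{d+1}$. Among these $\nu$ equations, $2d+1$ have independent gradients in $w$. Hence such triples $(\theta,c,w)$ lie locally in a $C^1$ manifold of dimension $2d+\nu-(2d+1)=\nu-1$.

Countably many of these manifolds cover all solutions, and each projects to a null set in $\mathbb R^\nu$. ∎

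### 3.2 Theoretical Properties

**Theorem 1.** *(Absence of sparse local maximizers). Let $1\le s<q$, assume I($s$), and let $y$ have any Lebesgue density. Local maximizers are taken over the positive semidefinite cone.*

1. *Suppose $s<q/2$. Outside a single null set, no $D$ with $|S(D)|=s$ is a local maximizer of $\ell-\operatorname{Pen}$ for any variance penalty with $\rho_j(t)=o(\sqrt t)$ as $t\downarrow0$, or for any real-valued penalty that depends only on the eigenvalues of $D$.*
2. *For any $s<q$, the same conclusion holds almost surely for each nonrandom variance penalty with $\rho_j(t)=o(\sqrt t)$ and $\rho_j\in C^2(0,\infty)$.*

**Proof of Theorem 1:** Let $D$ be a local maximizer with $S(D)=A$, $|A|=s$ and rank $r$. For $j\notin A$ and $x\in\mathbb R^q$, put $H_{j,x}=e_j(Dx)^T+(Dx)e_j^T$. The curve

$$(I+\varepsilon e_jx^T)D(I+\varepsilon e_jx^T)^T=D+\varepsilon H_{j,x}+\varepsilon^2(x^TDx)e_je_j^T$$

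stays in the cone for both signs of $\varepsilon$. The only variance that changes is $d_j$, and it changes by $O(\varepsilon^2)$. So the variance penalty changes by $o(\varepsilon)$.

For an eigenvalue penalty, use instead $e^{\varepsilon\Omega}De^{-\varepsilon\Omega}$ with $\Omega=e_jx^T-xe_j^T$. This curve has the same velocity $H_{j,x}$ and a constant penalty. In both cases the derivative of $\ell$ at $D$ along $H_{j,x}$ must vanish.

Write $W=W(D)$. The derivative of $\ell$ along a direction $H$ equals a number $h$ if and only if

$$w^TW^{-1}\{\nu T(H)-\gamma W\}W^{-1}w=0,\qquad\gamma=\operatorname{tr}\{W^{-1}T(H)\}+2h. \tag{3.2}$$

The matrix in braces is $T(\nu H-\gamma D)-\gamma I$, and $(\nu H-\gamma D,\gamma)\ne(0,0)$ whenever $H\ne0$. By (3.1), its rank exceeds $s(s+1)$ if $H\ne0$ and $H,D$ are supported on a common set of at most $2s+1$ indices.

The positive semidefinite matrices with selected set $A$ and rank $r$ form a smooth manifold. Its dimension $d=sr-r(r-1)/2$ satisfies $d\le sr$ and $2d\le s(s+1)$. Cover it by countably many charts, on each of which fixed vectors $x_1,\dots,x_r$ make $Dx_1,\dots,Dx_r$ independent.

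(1). Choose $s+1$ indices $j\notin A$. The $(s+1)r\ge d+1$ directions $H_{j,x_l}$ are linearly independent. Apply Lemma 1 to $d+1$ of the equations (3.2), with $h=0$. These equations do not involve the penalty. A union over charts, $A$ and $r$ gives the claim.

(2). Use one direction $H_{j,x_1}$, with $h=0$, and the $d$ coordinate directions $H$ of the chart, with $h=\sum_{l\in A}\rho_l'(d_l)H_{ll}$. These $d+1$ directions are independent and the equations are $C^1$ on the chart, so Lemma 1 applies again. ∎

**Remark 1.** Simulation 1 of Pan (2016) has $p=q=5$, two true random effects, Gaussian covariates and $n\ge50$, so I(2) holds. With finite weights, an exact local maximizer therefore selects the true set with probability zero. This contradicts the sparsity part of Theorem 2 in that work.

The good simulation results reported there come from a different procedure. The appended program does not enforce $D\succeq0$, and it deletes a row and column once the diagonal entry is within a tolerance of zero. Theorem 1 also covers the eigenvalue penalties suggested at the end of that work.

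## CHAPTER 4 THE BARRIER FOR VARIANCE PENALTIES

Theorem 1 can be avoided by a steeper penalty, such as $\lambda\sqrt t$ or $\lambda1\{t>0\}$. This chapter shows that every shape meets a second obstacle.

### 4.1 Assumptions and Design Bounds

**Assumption G.** In model (2.1), all clusters have size $m$, with $2\le m\le n$. The entries of the $Z_i$ are independent $N(0,1)$. The matrix $X$ has $p\le n/256$ columns and may depend on the $Z_i$ in any way. The design is independent of the random effects and errors.

From now on, maximization is over the compact set $\mathcal D=\{D\succeq0:\max_jd_j\le N\}$. Put

$$J=nm^2,\qquad k=\lfloor\min(q,J^{1/3})\rfloor,\qquad M=\sqrt{J/k}=1/a_*,\qquad\Lambda=\log(Nq).$$

Then $\max(m,k)\le J^{1/3}\le M\le N$, $k\le n\le\nu$ and $\sqrt{kJ}=kM$. Define

$$\Delta(H)=T(H)-\operatorname{tr}(H)I,\qquad T_0(H)=T(H)-\nu^{-1}\operatorname{tr}\{T(H)\}I,$$

and write $[k]=\{1,\dots,k\}$ and $E_{jl}=e_je_l^T+e_le_j^T$. In Lemmas 2–4 we assume that $k/\Lambda$ exceeds a large absolute constant. Theorem 2 is trivial otherwise.

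**Lemma 2.** *Under Assumption G, the following holds with probability at least $1-C/k$. Every symmetric $H$ supported on $[k]$, or on at most $k/\Lambda$ indices, satisfies*

$$\|T(H)\|+\|\Delta(H)\|+\|T_0(H)\|\le CM\|H\|,\qquad\|T_0(H)\|_F\le\|\Delta(H)\|_F\le C\sqrt J\|H\|_F. \tag{4.1}$$

*Moreover,*

$$\sum_{j<l\le k}\|T_0(E_{jl})\|_F^2\ge k^2J/4. \tag{4.2}$$

**Proof of Lemma 2:** It suffices to consider $A=[k]$ and the sets $A$ of size $\lfloor k/\Lambda\rfloor$. There are at most $2e^k$ such sets, and $n\le e^k$. Let $Z_{iA}$ denote the columns of $Z_i$ in $A$. With probability at least $1-2e^{-k}$, we have $\|Z_{iA}\|^2\le CM$ for all $i$ and $A$. Together with $|\operatorname{tr}H|\le k\|H\|$, this gives the first part of (4.1).

On symmetric matrices supported on $A$, consider the quadratic forms $Q_i(H)=\|Z_iHZ_i^T-\operatorname{tr}(H)I\|_F^2$. Each has mean $m(m+1)\|H\|_F^2$. Truncated to the event $\|Z_{iA}\|^2\le CM$, each is at most $C(J/k)\|H\|_F^2$.

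Apply (2.6) with $d\le k^2$, $\mu=2J$ and $x$ a large multiple of $J$. The truncated sum is at most $CJ\|H\|_F^2$ for all $H$, except with probability $e^{-3k}$. Take a union over $A$ and use $\|\Delta(H)\|_F^2\le\sum_iQ_i(H)$. Since $T_0(H)$ is the traceless part of $\Delta(H)$, the rest of (4.1) follows.

For (4.2), let $P_X=I-KK^T$ and $B_{jl}=B(E_{jl})$. Using $(\operatorname{tr}P_XB_{jl})^2\le p\|P_XB_{jl}\|_F^2$, we get

$$\|T_0(E_{jl})\|_F^2\ge\|B_{jl}\|_F^2-4\|P_XB_{jl}\|_F^2-2(\operatorname{tr}B_{jl})^2/\nu .$$

Sum over $j<l\le k$ and treat the three terms separately.

- The first sum has mean at least $k(k-1)J$. Cluster $i$ contributes at most $2\|Z_{i[k]}\|_F^4$, which has second moment at most $C(km)^4$. By Chebyshev's inequality, the sum exceeds $k^2J/2$ with probability at least $1-C/n$.
- With probability at least $1-ne^{-ckm}$, all $\|Z_{i[k]}\|_F^2\le2km$. The second sum is then at most $4p\|\sum B_{jl}^2\|\le8p\max_i\|Z_{i[k]}\|_F^4\le k^2J/8$.
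- The third sum has mean at most $8k^2$, so it is at most $k^2J/8$ with probability at least $1-64/J$.

These bounds give (4.2). ∎

In the next two sections we fix a design satisfying Lemma 2. The symbols $\mathbb P_0$ and $\mathbb E_0$ refer to $D_0=0$, under which $w$ is standard normal.

### 4.2 Likelihood Gain of a Large Model

**Lemma 3.** *There is an absolute constant $c_1\in(0,1]$ such that the following holds with $\mathbb P_0$-probability at least $1-Ce^{-ck}$. Some $\Gamma\succeq0$, supported on $[k]$ and with unit diagonal there, satisfies*

$$\ell(t\Gamma)\ge c_1k^2Mt\qquad\text{for all }0\le t\le c_1/M.$$

**Proof of Lemma 3:** All matrices $H$ in this proof are symmetric and supported on $[k]$. Define the symmetric matrix $G$ on $[k]$ by $\operatorname{tr}(GH)=w^TT_0(H)w$. Let $G^\circ$ be its off-diagonal part.

*Upper bounds.* Combine (2.5) with (4.1). With probability at least $1-Ce^{-k}$,

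$$\|G\|\le CkM,\qquad|\operatorname{tr}G|\le Ck^{3/2}M,\qquad\|T_0(H)w\|\le CkM\|H\|\ \text{ for all }H. \tag{4.3}$$

For the first bound, take $H=vv^T$ over a $1/4$-net of the unit sphere, with $x=4k$. For the second, take $H=I_{[k]}$ and $x=k$. For the third, take a $1/2$-net of $\{\|H\|\le1\}$ of size at most $5^{k^2}$, with $x=3k^2$. On this ball $\|T_0(H)\|_F\le CkM$ and $\|T_0(H)\|\le CM$.

*Lower bound.* Let $f(w)=\|G^\circ\|_F$. Then $\mathbb E_0f^2$ equals the left side of (4.2), so $\mathbb E_0f^2\ge k^3M^2/4$. The $L^4$ and $L^2$ norms of a centered Gaussian quadratic form are comparable, so Minkowski's inequality gives $\mathbb E_0f^4\le C(\mathbb E_0f^2)^2$. By the Paley–Zygmund inequality, $f\ge k^{3/2}M/4$ with probability at least $c$.

Let $\mathcal W$ be the set on which the third bound in (4.3) holds. The function $f$ is the supremum of $w^TT_0(H)w$ over matrices with zero diagonal and $\|H\|_F\le1$. Hence

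$$|f(w)-f(w')|\le CkM\|w-w'\|\qquad\text{for }w,w'\in\mathcal W.$$

For large $k$, the set $\mathcal W\cap\{f\ge k^{3/2}M/4\}$ has probability at least $c/2$. By Gaussian concentration, its neighborhood of radius $c'\sqrt k$ has probability at least $1-Ce^{-c''k}$. Taking $c'$ small shows that $f\ge k^{3/2}M/8$ with probability at least $1-Ce^{-ck}$.

*Construction.* Put $\Gamma=I_{[k]}+G^\circ/\|G^\circ\|$. Then $0\preceq\Gamma\preceq2I$, and $\Gamma$ has unit diagonal on $[k]$. Since $\|G^\circ\|\le2\|G\|$ and $k$ is large,

$$w^TT_0(\Gamma)w=\operatorname{tr}G+f^2/\|G^\circ\|\ge ck^2M.$$

Let $\gamma=\nu^{-1}\operatorname{tr}T(\Gamma)\in[0,CM]$. Then $W(t\Gamma)$ is proportional to $I+U$, where $U=\alpha T_0(\Gamma)$ and $\alpha=t/(1+t\gamma)$. For $t\le c/M$ we have $t/2\le\alpha\le t$ and $\|U\|\le1/2$.

Now $\log|I+U|\le\operatorname{tr}U=0$, $-\log x\ge1-x$, and $I-(I+U)^{-1}\succeq U-2U^2$. Therefore

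$$2\ell(t\Gamma)\ge\nu(u^TUu-2\|Uu\|^2)\ge\frac{\nu}{\|w\|^2}\big(c\alpha k^2M-C\alpha^2k^2M^2\big).$$

Finally, $\|w\|^2\le2\nu$ with probability at least $1-e^{-c\nu}$. The claim follows for small $c_1$. ∎

### 4.3 Likelihood Gain of Small Models

By Lemma 3, a large model gains order $kM$ per unit of total variance. The next lemma shows that all small models gain at a lower rate.

**Lemma 4.** *Let $\eta>0$ be at most a small absolute constant, and suppose $k'=\lfloor\eta^2k/\Lambda\rfloor\ge1$. With $\mathbb P_0$-probability at least $1-e^{-\eta^2k}$, every $D\in\mathcal D$ with $|S(D)|\le k'$ satisfies*

$$\ell(D)\le C_1\eta kM\sum_j\min(d_j,\eta/M),$$

*where $C_1$ is absolute.*

**Proof of Lemma 4:** Put $\varepsilon=\eta/M$, so that $J\varepsilon^2=\eta^2k\ge1$.

*Step 1: a local expansion.* Let $W\succeq I$, and let $U$ be symmetric with $\|U\|\le1/4$. Put $\bar U=W^{-1/2}UW^{-1/2}$ and $\bar u=W^{-1/2}u/\|W^{-1/2}u\|$, and define

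$$\phi(W,U)=\tfrac12(\nu\,\bar u^T\bar U\bar u-\operatorname{tr}\bar U).$$

This is linear in $U$, and $|\phi|\le\nu\|U\|$. We have $\bar u^T(I+\bar U)^{-1}\bar u\ge(1+\bar u^T\bar U\bar u)^{-1}$, and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. These give

$$\mathcal L(W+U)\le\mathcal L(W)+\phi(W,U)+\tfrac12\|U\|_F^2. \tag{4.4}$$

Now let $W$ and $U$ be nonrandom. Under the density $e^{\mathcal L(W)}$, the vector $\bar u$ is uniform. Let $U_0$ be the traceless part of $\bar U$, so $\|U_0\|\le1/2$. For standard normal $g$, the value $\phi$ is the conditional mean of $g^TU_0g/2$ given $g/\|g\|=\bar u$. By Jensen's inequality,

$$\mathbb E_0\,e^{\mathcal L(W)+\phi(W,U)}\le|I-U_0|^{-1/2}\le e^{\|U\|_F^2/2}. \tag{4.5}$$

*Step 2: a union bound.* Fix a set $A$ of size $k'$ and an integer $1\le r\le k'$. Consider triples $(\tau,L,\Pi)$ in which

- $\tau\in[0,1]$;
- $L$ is $q\times r$, vanishes outside the rows in $A$, and has entries in $[-\sqrt N,\sqrt N]$;
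- $\Pi$ is an orthogonal projection of rank at most $r$, supported on $A$.

For each component take a net of mesh $N^{-C}$, including $\tau=0$, $\tau=1$ and $L=0$. The number of choices of $A$ and of a net triple is at most $q^{k'}N^{Crk'}\le e^{Cr\eta^2k}$.

Put $W_{\tau,L}=(1+\tau)I+T(LL^T)$. By (4.1), $\|\varepsilon\Delta(\Pi)\|\le C\eta\le1/4$ and $\|\varepsilon\Delta(\Pi)\|_F^2\le Cr\eta^2k$. Markov's inequality and (4.5) show that

$$\mathcal L(W_{\tau,L})+\phi(W_{\tau,L},\varepsilon\Delta(\Pi))\le Cr\eta^2k \tag{4.6}$$

for all $r$, $A$ and net triples, except with probability $\sum_re^{-2r\eta^2k}\le e^{-\eta^2k}$. Replacing $\Pi$ by its nearest net point changes $\phi$ by at most one. So, after enlarging $C$, (4.6) holds for every $\Pi$ as above.

*Step 3: a spectral decomposition.* Let $D\in\mathcal D$ be supported on $A$, with eigenvalues $\lambda_l$. Put $\kappa=\sum_l\min(\lambda_l/\varepsilon,1)$. We claim that

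$$\ell(D)\le C\kappa\eta^2k. \tag{4.7}$$

Write $D=LL^T+D'$, where $LL^T$ collects the eigenvalues above $\varepsilon$. Let $\tau=\operatorname{tr}D'$, so $\tau\le\kappa\varepsilon\le k\varepsilon\le\eta$. Then

$$W(D)=W_{\tau,L}+\Delta(D'),\qquad\|\Delta(D')\|\le\tfrac14,\qquad\|\Delta(D')\|_F^2\le CJ\varepsilon\tau\le C\kappa\eta^2k.$$

Suppose first that $\kappa\ge1$, and take $r=\lceil\kappa\rceil\le2\kappa$. The matrix $L$ can be taken with $r$ columns, and its entries are at most $\sqrt N$ in size. Move $L$ to its net and round $\tau$ up to its net. By (2.3), this changes $\mathcal L(W_{\tau,L}+\Delta(D'))$ by at most one.

Since $0\preceq D'/\varepsilon\preceq I$ and $\operatorname{tr}(D'/\varepsilon)\le r$, the matrix $D'/\varepsilon$ is a convex combination of projections of rank at most $r$ supported on $A$. Now (4.4), the linearity of $\phi$ and (4.6) give (4.7).

Suppose next that $\kappa<1$. Then $L=0$, and $D/\varepsilon$ is $\kappa$ times a convex combination of rank-one projections. By scale invariance, $\ell(D)=\mathcal L(I+\Delta(D)/(1+\tau))$. Apply (4.4) with $W=I$, and (4.6) with $r=1$ at the net point $(\tau,L)=(0,0)$. Since $\mathcal L(I)=0$, we again obtain (4.7).

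Finally, the diagonal of $D$ is a doubly stochastic average of its eigenvalues. By concavity, $\kappa\le\sum_j\min(d_j/\varepsilon,1)$. Substituting this in (4.7) proves the lemma. ∎

### 4.4 Theoretical Properties

For $R\ge1$, let $\mathcal V_R$ be the class of variance penalties (2.4) with nondecreasing $\rho_j$ and $\rho_l\le R\rho_j$ for all $j,l$. The class $\mathcal V_1$ contains the LASSO, SCAD, bridge and $\ell_0$ penalties, on variances or on standard deviations, at every value of the tuning parameter. The class $\mathcal V_R$ adds weights whose ratios are at most $R$.

**Theorem 2.** *(The solution path skips all small models). There are absolute constants $c,C$ with the following property. Under Assumption G, for every $D_0\succeq0$ and $R\ge1$, there is an event of probability at least*

$$1-CR^2\Big\{\frac1k+\Big(\frac{\operatorname{tr}D_0}{a_*}\Big)^2\Big\}$$

*on which, for all $\operatorname{Pen}\in\mathcal V_R$ simultaneously, every global maximizer $\hat D$ of $\ell-\operatorname{Pen}$ over $\mathcal D$ satisfies*

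$$\hat D=0\qquad\text{or}\qquad|S(\hat D)|>\frac{ck}{R^2\Lambda}.$$

*With $R=1+\log k$, the conclusion also holds for every penalty that is a symmetric, coordinatewise nondecreasing and subadditive function of $(d_1,\dots,d_q)$ vanishing at zero.*

**Proof of Theorem 2:** Take $\eta=c_2/R$, where $c_2\le c_1$ is a small absolute constant with $3C_1c_2<c_1$. Let $k'=\lfloor\eta^2k/\Lambda\rfloor$. We must exclude $1\le|S(\hat D)|\le k'$, so assume $k'\ge1$. Then $k/\Lambda\ge c_2^{-2}$ is large, as the lemmas require.

*The deterministic step.* Suppose the conclusions of Lemmas 3 and 4 hold. Let $\hat D$ be a maximizer whose selected set $A$ has $1\le|A|\le k'$. Put $t_j=\min(\hat d_j,\eta/M)$. Comparison with $D=0$ gives

$$0\le\operatorname{Pen}(\hat D)\le\ell(\hat D).$$

For $j\in A$, the matrix $t_j\Gamma$ lies in $\mathcal D$ and has penalty at most $kR\rho_j(\hat d_j)$. Comparison with it gives

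$$c_1k^2Mt_j\le\ell(\hat D)+kR\rho_j(\hat d_j).$$

Sum over $j\in A$, use $|A|\le k$, and divide by $k$. By Lemma 4,

$$c_1kM\sum_jt_j\le2R\,\ell(\hat D)\le2C_1c_2\,kM\sum_jt_j.$$

Since $\sum t_j>0$, this contradicts the choice of $c_2$.

For a subadditive penalty, order the values as $t_{(1)}\ge t_{(2)}\ge\cdots$. Some $j\le k'$ has $jt_{(j)}\ge\sum_lt_l/(1+\log k)$. Split $[k]$ into at most $2k/j$ blocks of size at most $j$. This shows $\operatorname{Pen}(t_{(j)}\Gamma)\le(2k/j)\operatorname{Pen}(\hat D)$. Comparison with $t_{(j)}\Gamma$ then yields $c_1kM\sum_lt_l\le3R\,\ell(\hat D)$, which is again impossible.

*Change of measure.* Fix a design satisfying Lemma 2. Let $\mathcal B$ be the set of $w$ for which the conclusion of Lemma 3 or Lemma 4 fails. Then

$$\mathbb P_0(\mathcal B)\le Ce^{-ck}+e^{-\eta^2k}\le e^{-\eta^2k/2}.$$

The Kullback–Leibler divergence of $N(0,W(D_0))$ from $N(0,I)$ is

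$$\mathrm{KL}=\tfrac12\{\operatorname{tr}T(D_0)-\log|I+T(D_0)|\}\le\tfrac14\|B(D_0)\|_F^2.$$

The data processing inequality, applied to the indicator of $\mathcal B$, gives

$$\mathbb P_{D_0}(\mathcal B)\le\frac{\mathrm{KL}+\log2}{\log\{1/\mathbb P_0(\mathcal B)\}}\le\frac{CR^2\{1+\|B(D_0)\|_F^2\}}{k}.$$

Over the design,

$$\mathbb E\|B(D_0)\|_F^2=n\{m(m+1)\|D_0\|_F^2+m(\operatorname{tr}D_0)^2\}\le2J(\operatorname{tr}D_0)^2.$$

Average over the design, add the probability $C/k$ from Lemma 2, and use $a_*^2=k/J$. ∎

**Remark 2.** The event in Theorem 2 does not depend on the penalty. The shape and the tuning parameter may therefore be chosen by BIC, by cross-validation, or with knowledge of $D_0$. The proof is also constructive: every small nonzero matrix has a lower criterion value than either $0$ or a multiple of $\Gamma$, and $\Gamma$ is computed from the score at zero.

**Remark 3.** The cube root has a simple informal explanation. A block of $j$ null effects fits noise in about $j^2$ correlations, using variances of order $\sqrt{j/J}$. Profiling out $\sigma^2$ lets these variances be taken from the error variance until $j\sqrt{j/J}$ is of order one. This happens at $j\asymp J^{1/3}$.

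**Remark 4.** Weights of unlimited ratio can encode any selection, so some restriction on them is necessary. Stabilized adaptive weights $(|\tilde d_j|+J^{-1/2})^{-1}$ still leave a polynomial loss. Suppose there is one true effect, of variance $a$ with $Ja^2\ge\Lambda$, and that $\max_j|\tilde d_j|\le2a$ with probability tending to one. Then we may take $R=3a\sqrt J$, and selection fails whenever $(Ja^2)^2=o(k)$. For fixed $m$ and $q\ge n^{1/3}$, this condition is $a=o(n^{-5/12})$.

## CHAPTER 5 ATTAINING AND PASSING THE BARRIER

Throughout this chapter, Assumption G holds and $D_0\in\mathcal D$. We work on the event that all entries of the $Z_i$ are at most $Nq$ in absolute value, which has probability at least $1-1/N$.

### 5.1 Overfitted Models

A model with $j$ effects has about $j^2$ parameters. To match Theorem 2, we must show that it gains only about $jk$ when $j>k$. The reason is that the likelihood can be nearly reproduced at rank of order $k$.

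**Lemma 5.** *Let $r\ge2m+2$, let $\Omega$ be a $q\times r$ standard Gaussian matrix, and put $D_\Omega=r^{-1}D^{1/2}\Omega\Omega^TD^{1/2}$. For every data set with $w\ne0$ and every $D\succeq0$,*

$$\mathbb E_\Omega\,\ell(D_\Omega)\ge\ell(D)-\nu(m+1)/r.$$

**Proof of Lemma 5:** Since $\mathbb ED_\Omega=D$, concavity gives $\mathbb E\log|W(D_\Omega)|\le\log|W(D)|$.

Put $F=(Z_iDZ_i^T)^{1/2}$. Then $Z_iD_\Omega Z_i^T$ has the law of $F\Sigma F$, where $r\Sigma$ is a standard $m\times m$ Wishart matrix with $r$ degrees of freedom. Thus $\mathbb E\Sigma^{-1}=\theta I$, with $\theta=r/(r-m-1)$. For every $x$,

$$x^T(I+F\Sigma F)^{-1}x=\min_b\{\|x-Fb\|^2+b^T\Sigma^{-1}b\}.$$

Insert the minimizer for $\Sigma=I$ and take expectations. This gives $\mathbb E(I+Z_iD_\Omega Z_i^T)^{-1}\preceq\theta V_i^{-1}$.

Next insert in (2.2) the minimizing $\beta$ for $D$. We obtain $\mathbb E\,u^TW(D_\Omega)^{-1}u\le\theta\,u^TW(D)^{-1}u$. Jensen's inequality and $\frac\nu2\log\theta\le\nu(m+1)/r$ finish the argument. ∎

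**Lemma 6.** *With probability at least $1-C/N$, every $D\in\mathcal D$ with $j=|S(D)|\ge1$ satisfies*

$$\ell(D)-\ell(D_0)\le Cj\min(j,k)\Lambda.$$

**Proof of Lemma 6:** Fix integers $h\ge1$ and $1\le r\le j\le q$. Consider the $q\times r$ matrices $L$ with at most $j$ nonzero rows and $\|L\|_F^2\le(Nq)^h$. By (2.3), a grid of at most $(Nq)^{Chjr}$ matrices approximates $\ell(LL^T)$ to within one.

Given the design, $e^{\ell(D)-\ell(D_0)}$ has mean one for each fixed $D$. Apply Markov's inequality on the grids and sum over $h,j,r$. With probability at least $1-1/N$,

$$\ell(D')-\ell(D_0)\le Cjr\log(Nq+\operatorname{tr}D') \tag{5.1}$$

for all $r\le j$ and all $D'\succeq0$ with rank at most $r$ and $|S(D')|\le j$.

Let $r_0=4\lceil J^{1/3}\rceil\ge2m+2$. If $j\le r_0$, then $j\le Ck$, and (5.1) with $r=j$ gives the claim because $\operatorname{tr}D\le Nq$.

If $j>r_0$, then $k=\lfloor J^{1/3}\rfloor$. Take $r=r_0$ in Lemma 5. The matrix $D_\Omega$ has rank at most $r_0$, and $S(D_\Omega)\subset S(D)$. Apply (5.1) to $D_\Omega$ and average over $\Omega$. By the concavity of the logarithm,

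$$\ell(D)-\ell(D_0)\le Cjr_0\log(Nq+\operatorname{tr}D)+2J/r_0\le Cjk\Lambda,$$

since $r_0\le8k$ and $J/r_0\le Ck^2\le Cjk$. ∎

### 5.2 Underfitted Models

From here on, constants may depend on a fixed integer $s\ge1$.

**Lemma 7.** *Suppose $m\ge2s+1$, $n\ge C\Lambda$, $|S(D_0)|\le s$, and every nonzero variance of $D_0$ is at least $a$. With probability at least $1-C/N$, every $D\in\mathcal D$ with $|S(D)|\le s$ and $S(D_0)\not\subset S(D)$ satisfies*

$$\ell(D)-\ell(D_0)\le C\Lambda-c\min(Ja^2,n).$$

**Proof of Lemma 7:** Fix $A$ with $|A|\le s$, and fix $l\in S(D_0)\setminus A$. In cluster $i$, let $\mathcal U_i$ be the orthogonal complement of the columns indexed by $(A\cup S(D_0))\setminus\{l\}$. Its dimension is at least $m-2s+1\ge\max(2,cm)$.

Let $\zeta_i$ be the projection of column $l$ onto $\mathcal U_i$. Then $\|\zeta_i\|^2$ is chi-squared with $\dim\mathcal U_i$ degrees of freedom, so it exceeds $cm$ with probability at least $3/4$. Hence at least $n/2$ clusters have $\|\zeta_i\|^2\ge cm$, except with probability $e^{-n/8}$. Since $n\ge C\Lambda$, this holds for all $(A,l)$ with probability at least $1-1/N$.

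Let $D$ be supported on $A$, and write $W=W(D)$ and $W_0=W(D_0)$. Embed the vectors $\zeta_i$ of these clusters in $\mathbb R^N$. On their span, the quadratic form of $I+B(D)$ is $\|x\|^2$, while that of $I+B(D_0)$ is at least $(1+cma)\|x\|^2$. Next choose in each $\mathcal U_i$ a unit vector orthogonal to $\zeta_i$. On the span of these vectors, both forms equal $\|x\|^2$.

Each span meets the range of $K$ in dimension at least $n/2-p\ge n/4$. By the Courant–Fischer theorem, $W^{-1}W_0$ has at least $n/4$ eigenvalues that are at least $1+cma$, and at least $n/4$ that are at most $1$.

So for every $\xi>0$, at least $n/4$ eigenvalues $\mu$ of $(\xi W)^{-1}W_0$ satisfy $|\log\mu|\ge\frac12\log(1+cma)$. Writing $\varphi_W$ for the $N(0,W)$ density, we get

$$\int\sqrt{\varphi_{\xi W}\varphi_{W_0}}=\prod_\mu\{\cosh(\tfrac12\log\mu)\}^{-1/2}\le\exp\{-c\min(Ja^2,n)\}. \tag{5.2}$$

Because $\ell$ is the likelihood profiled over the scale,

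$$\ell(D)-\ell(D_0)\le\log\{\varphi_{\xi W}(w)/\varphi_{W_0}(w)\}\qquad\text{at }\xi=w^TW^{-1}w/\nu.$$

The eigenvalues of $W$ and $W_0$ lie in $[1,(Nq)^C]$. With probability at least $1-C/N$, both $\|w\|^2$ and all these values of $\xi$ therefore lie in $[(Nq)^{-C},(Nq)^C]$. On that event, a grid of $(Nq)^C$ choices of $(A,D,\xi)$ approximates the right side to within one. Apply Markov's inequality to the square root of each likelihood ratio, use (5.2), and take a union over the grid. ∎

### 5.3 Theoretical Properties

**Theorem 3.** *(Selection at and below the barrier). For each $s\ge1$ there are constants $C_2,C_3$, depending only on $s$, with the following property. Let Assumption G hold with $m\ge2s+1$. Let $D_0\in\mathcal D$ have at most $s$ nonzero variances, each at least $a$, and arbitrary correlations. In either case below, with probability at least $1-C_3/N$, every global maximizer of $\ell-\operatorname{Pen}$ over $\mathcal D$ has $S(\hat D)=S(D_0)$.*

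1. *Variance penalty: $\operatorname{Pen}(D)=C_2k\Lambda|S(D)|$ and $\min(Ja^2,n)\ge C_3k\Lambda$.*
2. *Quadratic penalty: $\operatorname{Pen}(D)=C_2\Lambda|S(D)|^2$ and $\min(Ja^2,n)\ge C_3\Lambda$.*

**Proof of Theorem 3:** Maximizers exist because both penalties are lower semicontinuous and $\mathcal D$ is compact. Let $s_0=|S(D_0)|$. Take $D\in\mathcal D$ with $S(D)\ne S(D_0)$, and put $j=|S(D)|$.

If $j>s_0$, then $j-s_0\ge j/(s+1)$. In both cases,

$$\operatorname{Pen}(D)-\operatorname{Pen}(D_0)\ge C_2\,j\min(j,k)\Lambda/(s+1).$$

For large $C_2$, this exceeds the gain allowed by Lemma 6.

If $j\le s_0$, then $D$ omits a true effect. The penalty saved is at most $C_2sk\Lambda$ in the first case and $C_2s^2\Lambda$ in the second. For large $C_3$, the loss in Lemma 7 exceeds it.

Thus $D_0$ has a strictly larger criterion value than $D$. ∎

**Corollary 1.** *(The cube-root law). Let Assumption G hold with $m\ge3$ fixed, $n\to\infty$ and $n^{1/3}\le q\le n^b$ for a fixed $b$. Let $D_0$ have one nonzero variance $a\le1$. Maximizers are global over $\mathcal D$, and $C$ depends only on $m$ and $b$.*

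1. *If $a=o(n^{-1/3})$, the probability that some penalty in $\mathcal V_1$ selects the true model tends to zero.*
2. *If $a\ge Cn^{-1/3}\sqrt{\log n}$, an explicit penalty in $\mathcal V_1$ selects it with probability tending to one.*
3. *If $a\ge C\sqrt{\log n/n}$, the quadratic penalty selects it with probability tending to one.*

**Proof of Corollary 1:** Here $J\asymp n$, $k\asymp n^{1/3}$, $a_*\asymp n^{-1/3}$ and $\Lambda\asymp\log n$. Apply Theorem 2 with $R=1$ and Theorem 3 with $s=1$. ∎

**Remark 5.** No procedure improves on the order in part 3. The proof of Theorem 2 shows that each of the $q$ models $D_0=ae_je_j^T$ has divergence at most $Ja^2/2$ from the null model. By Fano's inequality, the average probability of correct selection is at most $(Ja^2/2+\log2)/\log q$.

The quadratic penalty is in the spirit of the extended BIC of Chen and Chen (2008), with the covariances counted as parameters. It serves here as a benchmark showing that the loss in Theorem 2 comes from the penalty alone.

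## CHAPTER 6 CONCLUSION REMARKS AND FUTURE RESEARCH

### 6.1 Conclusion Remarks

A zero variance does remove a random effect, but a penalty on the variances does not control the correlations. Correlation with effects already in the model gives a first-order likelihood gain for a second-order increase in variance. Under Condition I($s$), this prevents the adaptive LASSO from giving sparse models.

Correlation among null effects gives a large block a greater gain per effect than a small one. Under Assumption G, this makes every unweighted nondecreasing variance penalty skip the small models when the true variances are weak. With a bounded number of true effects and the sample size conditions of Theorem 3, the worst-case threshold of this class is

$$\sqrt{\min\{q,(nm^2)^{1/3}\}/(nm^2)},$$

up to a factor $\sqrt{\log(Nq)}$. The last part of Theorem 2 shows that a symmetric, nondecreasing function of the variances must give up subadditivity to improve on this by more than logarithmic factors.

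### 6.2 Future Research

Theorems 2 and 3 concern global maximizers. A local search with a steep penalty may stop at a good model that is not globally optimal, and we make no computational claim for the penalties of Theorem 3.

Theorem 2 is informative when the total true variance is small. This suffices for a worst-case threshold, but leaves open the case of one weak effect beside several strong ones.

The logarithmic gap between the two theorems also remains, as do correlated designs and clusters with $m>n$. Finally, our proofs are specific to the restricted profile log-likelihood. It would be useful to know whether moment losses and generalized linear mixed models obey the same law.
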